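# A SHORT CONVERGENCE PROOF, UNDER A CORRECTED STEP SIZE CONDITION, FOR A FORWARD-BACKWARD ALGORITHM WITH NON-VANISHING QUASI-MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Ofoedu, Otika, Araka and Ibeh stated a weak convergence theorem for an inertial forward-backward algorithm in real Hilbert space. It concerns solvable variational inequalities whose operator is continuous and quasi-monotone on the space and, on the feasible set, is $L$-Lipschitz, has no zeros and has weakly lower semicontinuous norm. We show that the theorem is false as printed, because the step sizes it allows are too large. We give a short proof of its conclusion when $3\theta+2\gamma L<1$, where $\theta$ bounds the non-decreasing inertial parameters and $\gamma$ bounds the step sizes, which stay away from zero. This is the condition that the original calculation yields once an algebraic error is removed. The same proof covers the whole printed parameter range if the increments of the iterates are square summable.

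2020 *Mathematics Subject Classification.* 47H05, 47J20, 47J25, 65K15.

*Key words and phrases.* Variational inequality, quasi-monotone operator, inertial method, Minty solution, weak convergence.

## 1. INTRODUCTION

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $A:H\to H$ is continuous. The *variational inequality problem* asks for a point of
$$S=\{x\in C:\ \langle Ax,y-x\rangle\ge0\ \ \forall y\in C\},$$
and its *Minty formulation* asks for a point of
$$S_M=\{x\in C:\ \langle Ay,y-x\rangle\ge0\ \ \forall y\in C\}.$$
Testing the Minty inequality at $x+t(y-x)$, dividing by $t$ and letting $t\downarrow0$ shows that $S_M\subseteq S$.

For monotone $L$-Lipschitz operators, Malitsky and Tam [7] introduced the forward-reflected-backward method, which converges weakly for constant step sizes below $\frac1{2L}$. With an inertial term, its projected form is
$$x_{n+1}=P_C\big(x_n+\theta_n(x_n-x_{n-1})-\gamma_nAx_n-\gamma_{n-1}(Ax_n-Ax_{n-1})\big).\tag{1.1}$$
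The monotone case with constant inertia is treated in [7, Section 4] and by Morin, Banert and Giselsson [8]. For quasi-monotone operators, Liu and Yang [6] analysed a forward-backward-forward method. Methods of type (1.1) were then studied by Izuchukwu, Shehu and Yao [2, 3], and more recently by Kumar, Soe and Vetrivel [5].

Ofoedu, Otika, Araka and Ibeh [9] require that, for some $\delta\in(0,1)$ and all large $n$,
$$\theta_n\le\theta_{n+1},\qquad \theta_n<\frac\delta4,\qquad \gamma_{n-1}<\frac{1-\delta}{L},\qquad\text{and}\qquad\liminf_{k\to\infty}\gamma_k>0.\tag{1.2}$$
Their main result [9, Theorem 4.3] asserts that (1.1) converges weakly to a point of $S_M$ if (1.2) and assumptions (a)–(d) of Section 3 hold and $A$ has no zero in $C$. The proof consists of a long energy estimate, a three-case study of weak cluster points, and a uniqueness argument adapted to the inertial term. The same case analysis appears in the later paper [11, proof of Theorem 4.1]. Two questions arise.

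**Question 1.** Is (1.2) sufficient for convergence?

**Question 2.** Can convergence be proved without the case analysis and without a separate treatment of the inertia?

The answer to Question 1 is negative, so **the theorem of [9] cannot be proved as printed**. Example 5.1 is an orbit of period two in $\mathbb R^2$ that satisfies all its hypotheses. Example 5.2 refutes it for every $\delta<\delta_0$, where
$$\delta_0=\frac{44-4\sqrt{19}}{51}\approx0.52.$$

Theorem 4.3 answers Question 2 affirmatively for the corrected statement. It keeps the assumptions of [9] on $H$, $C$ and $A$, the variable parameters and the conclusion. It shows that the printed theorem holds

- without change if $\delta>4/5$;
- for every $\delta\in(0,1)$ if $\frac{1-\delta}{L}$ is replaced by $\frac{1-\delta}{2L}$;
- for all parameters satisfying (1.2) if $\sum\|x_{n+1}-x_n\|^2<\infty$.

Example 5.3 shows that the first step of the proof in [9], which does not use quasi-monotonicity, fails for every $\delta<4/5$. We do not decide whether the unmodified theorem holds for $\delta_0\le\delta\le4/5$.

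The proof has two ingredients. The first is to merge the inertial and reflected terms into one vector. This idea and the form of the energy are adapted from [7, Sections 2 and 4] and [8, Sections 3 and 4]. For monotone operators and constant inertia, the condition $3\theta+2\gamma L<1$ is contained in [8, Corollary 5.1].

The second is to apply quasi-monotonicity on a fixed ball, which replaces the whole case analysis by one inequality. The resulting alternative for cluster points is essentially that of Liu and Yang [6, Lemma 3.3], and our contribution is the short proof. A similar use of balls is familiar from quasiconvex subgradient methods (see Kiwiel [4]). The same lemma gives $S\subseteq S_M$ under our assumptions, a fact known in closely related forms (see [1] and [12, Proposition 2.1]).

## 2. PRELIMINARIES

We write $\rightharpoonup$ for weak convergence. The operator $A$ is *quasi-monotone* on a set $D$ if, for $x,z\in D$,
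$$\langle Az,x-z\rangle>0\ \Longrightarrow\ \langle Ax,x-z\rangle\ge0.$$
Every monotone operator has this property. The set $C$ is weakly closed, and the metric projection onto it satisfies
$$\langle q-P_Cq,\ P_Cq-y\rangle\ge0\qquad(q\in H,\ y\in C).\tag{2.1}$$
We also use Opial's classical lemma.

**Lemma 2.1.** *Let $\emptyset\ne F\subseteq H$. If $\lim\|x_n-u\|$ exists for every $u\in F$, and every weak cluster point of $\{x_n\}$ lies in $F$, then $\{x_n\}$ converges weakly to a point of $F$.*

*Proof.* The sequence is bounded, so it suffices to show that any two weak cluster points $p,q$ coincide. Since $\|x_n-p\|^2-\|x_n-q\|^2$ converges, so does $\langle x_n,p-q\rangle$. Its limit equals both $\langle p,p-q\rangle$ and $\langle q,p-q\rangle$. Hence $p=q$. ∎

## 3. METHOD AND ASSUMPTIONS

**Algorithm 1** ([9]).

1. Take $x_0,x_1\in C$ and nonnegative sequences $\{\theta_n\}_{n\ge1}$ and $\{\gamma_n\}_{n\ge0}$.
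2. For $n=1,2,\dots$, compute $x_{n+1}$ from (1.1).

The assumptions on the problem are those of [9]:

- **(a)** $S\neq\emptyset$;
- **(b)** $\|Ax-Ay\|\le L\|x-y\|$ for all $x,y\in C$, where $L>0$;
- **(c)** $\|Ap\|\le\liminf\|Au_k\|$ whenever $u_k\in C$ and $u_k\rightharpoonup p$;
- **(d)** $A$ is quasi-monotone on $H$ (see Remark 5.4 concerning the domain).

For the parameters we assume:

- **(e)** $\liminf\gamma_n>0$, and there are constants $\theta,\gamma,N$ with $2\theta+\gamma L<1$ such that $\theta_n\le\theta_{n+1}\le\theta$ and $\gamma_{n-1}\le\gamma$ for all $n\ge N$.

Condition (1.2) implies (e), with $\theta=\delta/4$ and $\gamma=(1-\delta)/L$. The one assumption added to those of [9] is:

- **(f)** either $3\theta+2\gamma L<1$, or $\sum\|x_{n+1}-x_n\|^2<\infty$.

## 4. MAIN RESULTS

### 4.1. Weak convergence result

**Lemma 4.1.** *Suppose that (b), (e) and (f) hold and that $S_M\ne\emptyset$. Then the iterates of Algorithm 1 satisfy $x_{n+1}-x_n\to0$, the limit $\lim\|x_n-u\|$ exists for every $u\in S_M$, and*
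$$\limsup_{n\to\infty}\,\langle Ax_n,x_n-y\rangle\le0\qquad\forall y\in C.$$

*Proof.* Put
$$d_n=x_n-x_{n-1},\qquad v_n=\theta_nd_n-\gamma_{n-1}(Ax_n-Ax_{n-1}),\qquad\kappa=\theta+\gamma L.$$
Let $n\ge N$, so that $\|v_n\|\le\kappa\|d_n\|$. We have $x_{n+1}=P_C(x_n+v_n-\gamma_nAx_n)$ and $\gamma_nAx_n=\gamma_nAx_{n+1}+v_{n+1}-\theta_{n+1}d_{n+1}$. Thus (2.1) reads
$$\gamma_n\langle Ax_{n+1},x_{n+1}-y\rangle\le\langle v_n-v_{n+1}-(1-\theta_{n+1})d_{n+1},\ x_{n+1}-y\rangle\qquad\forall y\in C.\tag{4.1}$$

Fix $u\in S_M$. Since $2|\langle v_n,h\rangle|\le\kappa\|d_n\|^2+\kappa\|h\|^2$ for every $h\in H$,
$$E_n:=(1-\theta_n)\|x_n-u\|^2+2\langle v_n,x_n-u\rangle+\kappa\|d_n\|^2\ \ge\ (1-2\theta-\gamma L)\|x_n-u\|^2\ge0.\tag{4.2}$$
For $y=u$, the left side of (4.1) is nonnegative. Using the identity $2\langle d_{n+1},x_{n+1}-u\rangle=\|x_{n+1}-u\|^2+\|d_{n+1}\|^2-\|x_n-u\|^2$, and then $\theta_n\le\theta_{n+1}$, we get
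$$\begin{aligned}
E_{n+1}+(1-\theta_{n+1}-\kappa)\|d_{n+1}\|^2
&\le(1-\theta_{n+1})\|x_n-u\|^2+2\langle v_n,x_n-u\rangle+2\langle v_n,d_{n+1}\rangle\\
&\le E_n+\kappa\|d_{n+1}\|^2.
\end{aligned}$$
Therefore
$$E_{n+1}+\sigma\|d_{n+1}\|^2\le E_n,\qquad\text{where }\sigma=1-3\theta-2\gamma L.\tag{4.3}$$

Now $\sum\|d_n\|^2<\infty$: this follows by summing (4.3) if $\sigma>0$, and is assumed in (f) otherwise. By (4.3), the nonnegative sequence $E_n+|\sigma|\sum_{k>n}\|d_k\|^2$ is non-increasing. Hence $E_n$ converges, and $\{x_n\}$ is bounded by (4.2).

Since $d_n\to0$, $v_n\to0$ and $\lim\theta_n<1$, the definition of $E_n$ shows that $\|x_n-u\|$ converges. Finally, the right side of (4.1) tends to $0$, and $\liminf\gamma_n>0$ gives the last assertion. ∎

**Lemma 4.2.** *Suppose that (d) holds. Let $u_k\in C$ satisfy $u_k\rightharpoonup p$ and $\limsup\langle Au_k,u_k-y\rangle\le0$ for every $y\in C$. If $p\notin S_M$, then $\|Au_k\|\to0$.*

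*Proof.* Since $p\in C\setminus S_M$, there is $y\in C$ with
$$\lim_{k\to\infty}\langle Ay,u_k-y\rangle=\langle Ay,p-y\rangle>0.$$
The functions $z\mapsto\langle Az,u_k-z\rangle$ are continuous at $y$ uniformly in $k$, because $A$ is continuous and $\{u_k\}$ is bounded. So there are $r>0$ and $k_0$ such that $\langle Az,u_k-z\rangle>0$ whenever $\|z-y\|\le r$ and $k\ge k_0$. For these $z$ and $k$, quasi-monotonicity gives $\langle Au_k,u_k-z\rangle\ge0$. Hence
$$r\|Au_k\|=\sup_{\|z-y\|\le r}\langle Au_k,z-y\rangle\le\langle Au_k,u_k-y\rangle\qquad(k\ge k_0).$$
The upper limit of the right side is at most $0$. ∎

**Theorem 4.3.** *Suppose that (a)–(f) hold and that $Ax\ne0$ for all $x\in C$. Then the iterates of Algorithm 1 converge weakly to a point of $S_M=S$.*

*Proof.* If $u_k\in C$ and $u_k\rightharpoonup p$, then $\liminf\|Au_k\|\ge\|Ap\|>0$ by (c). So the weak limit of any sequence as in Lemma 4.2 lies in $S_M$.

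Applied to constant sequences in $S$, this gives $S\subseteq S_M$. Thus $S_M=S\neq\emptyset$, and Lemma 4.1 is available. Applied to the weakly convergent subsequences of $\{x_n\}$, it then shows that all weak cluster points lie in $S_M$. Lemma 2.1 with $F=S_M$ completes the proof. ∎

**Corollary 4.4.** *Suppose that (a)–(d) and (1.2) hold and that $A$ has no zero in $C$. Then the iterates of Algorithm 1 converge weakly to a point of $S_M$ under any one of the following conditions:*

1. *$\delta>4/5$;*
2. *$\gamma_n\le\frac{1-\delta}{2L}$ for all large $n$;*
3. *$\sum\|x_{n+1}-x_n\|^2<\infty$.*

*Proof.* Take $\theta=\delta/4$. Take $\gamma=\frac{1-\delta}{L}$ under conditions 1 and 3, and $\gamma=\frac{1-\delta}{2L}$ under condition 2. Then (e) holds. The number $3\theta+2\gamma L$ equals $2-\frac54\delta<1$ under condition 1, and $1-\frac\delta4<1$ under condition 2. So (f) holds in all three cases. ∎

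## 5. EXAMPLES AND ILLUSTRATIONS

The examples explain why a correction is needed and are not used in the proof above. They are finite-dimensional, so (c) follows from continuity.

**Example 5.1** (the printed theorem is false). Let $H=\mathbb R^2$, $C=\mathbb R\times[0,\infty)$ and $A(s,t)=(s,1)$. This operator is monotone, $1$-Lipschitz and nowhere zero, and $(0,0)\in S_M\subseteq S$. The parameters $\theta_n\equiv\frac1{20}$ and $\gamma_n\equiv\frac7{10}$ satisfy (1.2) with $\delta=\frac14$.

For $x_n=((-1)^n,0)$, the point projected in (1.1) is
$$\Big((-1)^n\big(1+\tfrac1{10}-\tfrac{21}{10}\big),\,-\tfrac7{10}\Big)=\Big((-1)^{n+1},\,-\tfrac7{10}\Big).$$
Its projection is $x_{n+1}$. So Algorithm 1 generates this non-convergent sequence.

The next two examples use rotations, the usual test problems for this method (see [7, Remark 2.8], and [10] for sharp step sizes in monotone inclusions without inertia). Let $H=\mathbb C\times\mathbb R\cong\mathbb R^3$, $\gamma_n\equiv1$ and $\theta_n\equiv\theta\in[0,\frac13)$. Choose $\zeta\in\mathbb C$ with $|\zeta|=1$ and $s:=\operatorname{Re}\zeta\in[\frac{1+3\theta}2,1)$. Set
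$$c=\frac{2s-1-3\theta}{4-2s}\ge0,\qquad\lambda=-\frac{(\zeta-1)(\zeta-\theta)+c(\zeta-1)^2}{2\zeta-1},\qquad x_n=(\zeta^n,1).$$
For real $\rho$, expansion gives
$$\operatorname{Re}\big[(\zeta-1)(\zeta-\rho)(2\bar\zeta-1)\big]=(1-s)(2s-1-3\rho).$$
Taking $\rho=\theta$ and $\rho=1$ shows that $\operatorname{Re}\lambda=0$. The definition of $\lambda$ also gives
$$\zeta+\theta(\zeta-1)-(\lambda-c)(2\zeta-1)=(1+c)\zeta^2.\tag{5.1}$$
Note that $\|x_{n+1}-x_n\|=|\zeta-1|>0$ for all $n$.

**Example 5.2** (failure for every $\delta<\delta_0$). Take $2s=1+3\theta$, so that $c=0$. Let $C=\mathbb C\times[1,\infty)$ and $A(z,t)=(\lambda z,1)$. Then $A$ is monotone and nowhere zero, and $(0,1)\in S$. By (5.1), the point projected in (1.1) is $(\zeta^{n+1},0)$, whose projection is $x_{n+1}$. So $\{x_n\}$ is a non-convergent orbit.

The Lipschitz constant $L=|\lambda|$ satisfies
$$L^2=\frac{(2-2s)(1-2\theta s+\theta^2)}{5-4s}=\frac{(1-3\theta)(1+\theta)}3.$$
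At $\theta=\delta/4$, the inequality $L<1-\delta$ is equivalent to $51\delta^2-88\delta+32>0$, which holds for $0<\delta<\delta_0$. For such $\delta$, taking $\theta$ slightly below $\delta/4$ gives (1.2).

**Example 5.3** (the bound in Lemma 4.1 cannot be raised). Now take $c>0$, and let
$$C=\{(z,t):|z|\le t\},\qquad A(z,t)=\big((\lambda-c)z,\ ct\big).$$
On $C$ we have $\langle A(z,t),(z,t)\rangle=c(t^2-|z|^2)\ge0$, so $0\in S_M$. By (5.1), the point projected in (1.1) is $x_{n+1}+c(\zeta^{n+1},-1)$. Since $(\zeta^{n+1},-1)$ is an outward normal to $C$ at $x_{n+1}$, the sequence $\{x_n\}$ is again an orbit.

As $\zeta\to1$, we have $\|A\|=|\lambda-c|\to\frac{1-3\theta}2$. So whenever $3\theta+2L>1$, there is an $L$-Lipschitz operator with $S_M\ne\emptyset$ for which $x_{n+1}-x_n\not\to0$. For every $\delta<4/5$, one can choose such $\theta$ and $L$ with $\theta<\delta/4$ and $L<1-\delta$, so that (1.2) holds.

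This operator is not quasi-monotone, as the points $(\pm1,1)$ show. The example therefore concerns only arguments that derive $x_{n+1}-x_n\to0$ from Lipschitz continuity and a Minty solution, as Lemma 4.1 and [9, (4.14)] do.

**Remark 5.4.** In [9] the operator is defined on $H$, and after formula (4.22) there, quasi-monotonicity is applied at points that need not lie in $C$. This is why (d) is stated on $H$.

If $C$ has nonempty interior, quasi-monotonicity on $C$ is enough for our proof. Indeed, the interior is then dense in $C$, so in Lemma 4.2 one can choose $y$ in the interior and take the ball inside $C$.

In general it is not enough. The operator $A(s,t)=(s^2,1)$ is Lipschitz, nowhere zero and quasi-monotone on $C=[-1,1]\times\{0\}$. For any parameters, the constant sequence $(0,0)$ is an orbit. Its limit lies in $S$ but not in $S_M$, as the test point $(-1,0)$ shows.

**Remark 5.5.** The error responsible for (1.2) occurs in [9, (4.8)]. The display preceding that formula gives $\|x_{n+1}-x_n\|^2$ the coefficient $\delta-\theta_n$ on the left, whereas (4.8) has $1+\delta-\theta_n$. The coefficient of $\|x_n-x_{n-1}\|^2$ on the right is $1-\delta+2\theta_n$. For $\theta_n\le\theta$, the corrected inequality therefore telescopes with a positive remainder when
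$$\delta-\theta>1-\delta+2\theta.$$
With $\gamma L=1-\delta$, this is exactly $3\theta+2\gamma L<1$. Thus Theorem 4.3 covers the full parameter range that the corrected calculation of [9] provides.
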